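# When Is the Likelihood for the Degrees of Freedom of an Extended T-process Unimodal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extended t-process regression (eTPR), the degrees of freedom are estimated by maximum likelihood from $m$ curves with $n$ observations each. We determine exactly when this estimate is unique for every data set. If the covariance matrices are given up to a common scale, the profile likelihood is always unimodal if and only if $3n-10\ge 4(m-2)\sqrt{2n/(m-1)}$, that is, roughly $n\ge 32m/9$. In this range a coefficient of variation decides whether the fitted model is Gaussian. Outside it that rule fails, and two global maxima can occur. We also give the complete classification for the score equation with fixed covariance matrices, which includes the ordinary multivariate $t$ distribution. With many curves the number of local maxima is unbounded, and for $n=2$ there is a distribution that all degrees of freedom fit equally well.

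## 1. Introduction

Suppose that $m$ independent curves are each observed at $n$ points,
$$y_{ij}=f_i(\boldsymbol x_{ij})+\epsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n .$$
In the eTPR model of Wang, Shi and Lee (2017), curve $i$ carries an inverse gamma scale $r_i\sim \mathrm{IG}(\nu,\omega)$. Given $r_i$, the function $f_i$ is a centred Gaussian process with kernel $r_ik_i$, and the errors are independent $N(0,r_i\phi)$. Gaussian process regression (GPR) is the limit $\nu=\infty$. One of their main points is that $\nu$ can be estimated when $m>1$, and they give a score equation for it. Their setting is unusual for the $t$ distribution, because the sample size $m$ may be as small as 2 while the dimension $n$ is large. We ask for which $m$ and $n$ the likelihood singles out one value of $\nu$.

Uniqueness is well understood when $\nu$ is fixed; see Copas (1975) and Kent and Tyler (1991). Methods for unknown $\nu$ were developed by Lange et al. (1989) and Liu and Rubin (1995), and numerical difficulties are still reported (Ng et al., 2026). The closest theory we know is that of Hasannasab et al. (2021, Section 4), who fix the scatter matrix. They show that the score equation has no root if all squared Mahalanobis distances lie in $[n-\sqrt{2n},n+\sqrt{2n}]$, and at least one root if none does. They prove uniqueness for a single observation above this interval when $n\ge2$, and leave open a single observation below it.

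With an unknown common scale, the likelihood is also that of the random variance model for microarrays (Wright and Simon, 2003). For $n=2$ it is a generalized Pareto likelihood, for which multiple roots and the role of the coefficient of variation are known (Grimshaw, 1993; del Castillo and Daoudi, 2009). For the negative binomial distribution, Levin and Reeds (1977) proved that the likelihood is unimodal, with a finite maximizer exactly for overdispersed data.

In this paper we find the exact range of $(m,n)$ in which the analogue of the Levin–Reeds theorem holds for eTPR. Two features stand out. (1) High dimension helps: about $32/9$ times as many points per curve as there are curves exclude a second mode for all data. (2) The conditions are necessary as well as sufficient for every finite $m$ and $n$, whether the scale is estimated or fixed.

Section 2 sets out the likelihood and an example. Section 3 gives the two classifications, and Section 4 describes what can happen outside them. Section 5 contains numerical illustrations and Section 6 concludes. Proofs are collected in the Appendix.

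## 2. Likelihood for the degrees of freedom

Let $\boldsymbol y_i\neq\boldsymbol 0$ be the response vector of curve $i$ and $\boldsymbol K_i$ its kernel matrix. Put $\boldsymbol\Sigma_i=\boldsymbol K_i+\phi\boldsymbol I=\phi\boldsymbol H_i$. The density of $\boldsymbol y_i$ is
$$|2\pi\omega\boldsymbol\Sigma_i|^{-1/2}\,\frac{\Gamma(n/2+\nu)}{\Gamma(\nu)}\Big(1+\frac{S_i}{2\omega}\Big)^{-(n/2+\nu)},\qquad S_i=\boldsymbol y_i^T\boldsymbol\Sigma_i^{-1}\boldsymbol y_i .$$
Write $\langle\cdot\rangle$ for the average over $i=1,\dots,m$. For positive $z_1,\dots,z_m$, let $\bar z=\langle z\rangle$ and
$$\ell_a(b,s)=\log\frac{\Gamma(a+b)}{\Gamma(b)}-a\log s-(a+b)\big\langle\log(1+z/s)\big\rangle .\tag{1}$$
We study two estimation problems.

**Problem J (joint estimation with the scale).** The matrices $\boldsymbol H_i$, which contain the length-scales and signal-to-noise ratios, are given. Both $\nu$ and $\phi$ are estimated. With $z_i=\boldsymbol y_i^T\boldsymbol H_i^{-1}\boldsymbol y_i/2$ and $s=\omega\phi$, the profile log-likelihood per curve is, up to a constant,
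$$L(\nu)=\max_{s>0}\ell_{n/2}(\nu,s),\qquad \nu>0 .$$
The choice of $\omega$ does not affect $L$. The convention $\omega=\nu-1$ of Wang et al. only restricts it to $\nu>1$.

**Problem F (fixed covariance matrices).** The $\boldsymbol\Sigma_i$ are given and $z_i=S_i/2$. The choice $\omega=\nu-1$ leads to the score equation of Wang et al., and $\omega=\nu$ gives the ordinary multivariate $t$ distribution. Since $\Gamma(\nu)=(\nu-1)\Gamma(\nu-1)$, both log-likelihoods have the form
$$L(\omega)=\ell_{d/2}(\omega,\omega),\qquad \omega>0,\qquad d=\begin{cases}n+2,&\omega=\nu-1,\\ n,&\omega=\nu .\end{cases}$$

In both problems $L(\infty)$ denotes the limit, which is the GPR log-likelihood. We call $L$ *unimodal* if either $L'>0$ everywhere, or $L'$ has exactly one zero and changes there from positive to negative. The estimate $\hat\nu$ is then unique, and it is infinite in the first case.

The following example shows that unimodality can fail at $m=n=10$, a size used in the simulations of Wang et al. In Problem J take $z_1=z_2=0.1$ and $z_3=\dots=z_{10}=1$. Direct evaluation gives:

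| $\nu$ | $265/122$ | $65/17$ | $220/7$ |
|---|---|---|---|
| maximizing $s$ | $1/4$ | $1/2$ | $5$ |
| $L'(\nu)$ | $1.6\times10^{-2}$ | $-4.1\times10^{-4}$ | $2.3\times10^{-5}$ |

Thus $L$ rises, falls and rises again. GPR is a local maximum but not the global one, since $L(65/17)=4.0432$ and $L(\infty)=4.0394$. The choice matters for prediction. The predictive variance of curve $i$ is proportional to $(s+z_i)/(n/2+\nu-1)$. For the first two curves this factor is $0.077$ at $\nu=65/17$ and $0.164$ at $\nu=\infty$.

## 3. Uniqueness of the estimate

### 3.1 Joint estimation with the scale

Let $D=\langle(z/\bar z-1)^2\rangle$ be the squared coefficient of variation of the $z_i$.

**Proposition 1** *Consider Problem J with $m\ge2$ and $n\ge1$.*

*(i) If*
$$3n-10\ \ge\ 4(m-2)\sqrt{\frac{2n}{m-1}},\tag{2}$$
*then $L$ is unimodal for every data set, and $\hat\nu<\infty$ if and only if $D>2/n$.*

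*(ii) If (2) fails, there is a nonempty open set of data with $D<2/n$ on which $\nu=\infty$ is a strict local maximum but not a global one. There are also data with two global maximizers, one finite and one infinite.*

Hence (2) is equivalent to each of three properties holding for all data: unimodality, uniqueness of the estimate, and validity of the rule $D>2/n$. The open set in (ii) has positive probability under every eTPR or GPR model. When (2) fails and $n>2(m-1)$, the proof shows that the value of $\nu$ that beats GPR can be taken arbitrarily large. Thus the failure near the threshold persists under the restriction $\nu>1$.

Part (i) also applies to the full model when the kernel amplitudes are free. Any stationary point of the full likelihood with finite $\nu$ is then the global maximizer over $(\nu,\phi)$ for its own $\boldsymbol H_1,\dots,\boldsymbol H_m$. Two such stationary points must therefore differ in these matrices.

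### 3.2 The score equation with fixed covariance matrices

**Proposition 2** *Consider Problem F with $m\ge1$ and $d\ge1$.*

*(i) If*
$$(3d+2)^2\ge32\,md,\qquad\text{or}\quad d\le2,\qquad\text{or}\quad(d,m)=(3,2),\tag{3}$$
*then $L$ is unimodal for every data set, and the score equation has a root if and only if $\langle(S-d)^2\rangle>2d$.*

*(ii) If (3) fails, there is a nonempty open set of data with $\langle(S-d)^2\rangle<2d$ on which $\nu=\infty$ is a strict local maximum but not a global one. There are also data with two global maximizers, one finite and one infinite.*

For $n\ge2$, the score equation of Wang et al. therefore has at most one root for all data exactly when
$$(3n+8)^2\ge32\,m(n+2).\tag{4}$$
For the ordinary $t$ distribution with known location and scatter, dimensions one and two are the only ones with unimodality at every sample size. Condition (3) always holds for $m=1$, which settles the case left open by Hasannasab et al. (2021).

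## 4. Multimodality

### 4.1 Many curves

**Proposition 3** *For every $n\ge1$ and $k\ge1$, there are $m$ and data for which $L$ in Problem J has at least $k$ local maxima.*

The maxima in this construction may lie at small $\nu$. For $n=2$ the ambiguity can extend over the whole range.

**Proposition 4** *Let $n=2$, and replace the average in (1) by the expectation over*
$$z=\frac{\sin U}{U}\,e^{U\cot U},\qquad U\sim\mathrm{Uniform}(0,\pi).$$
*Then in Problem J, $L(\nu)=-1$ for every $\nu\in(0,\infty]$.*

### 4.2 Unequal numbers of observations

Taking all curves to have the same length is harmless for the prediction formulas of eTPR, but it is essential in Proposition 1. With lengths $n_i$, the log-likelihood is the average of the terms in (1), with $a=n_i/2$ for curve $i$.

**Proposition 5** *Let $m=2$, $n_1\to\infty$ and $n_2/n_1\to\rho\in(2+\sqrt3,\infty)$. For all large $n_1$ there are data for which $L$ in Problem J is not unimodal on $\nu>1$.*

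The proof passes to an unbalanced normal random-effects model, a setting in which multiple maxima are familiar (Henn and Hodges, 2014).

## 5. Numerical illustrations

Table 1 evaluates the two thresholds. Both are asymptotic to $32m/9$.

*Table 1. Smallest $n\ge2$ that guarantees unimodality for all data.*

| $m$ | 2 | 3 | 4 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| Problem J, condition (2) | 4 | 7 | 11 | 14 | 32 | 68 | 174 | 352 |
| Problem F, condition (4) | 4 | 8 | 11 | 15 | 33 | 68 | 175 | 353 |

Of the simulation designs of Wang et al., $(m,n)=(2,10)$ satisfies both conditions and $(10,10)$ satisfies neither.

Proposition 1 also gives the exact probability that eTPR reduces to GPR. Let $m=2$ and $n\ge4$, and let the data follow GPR with the given $\boldsymbol H_i$. Then $z_1/(z_1+z_2)\sim\mathrm{Beta}(n/2,n/2)$, so $D\sim\mathrm{Beta}(1/2,n/2)$ and
$$P(\hat\nu=\infty)=P\{t_n^2\le 2n/(n-2)\}.$$
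For $n=10$ this probability is $0.855$.

## 6. Concluding remarks

The eTPR likelihood determines the degrees of freedom unambiguously when the curves are long compared with their number, and (2) and (3) say exactly how long. In that range, one dispersion check followed by bisection finds the global maximum. Outside it, a search started at GPR can stop there wrongly.

Our results hold the matrices $\boldsymbol H_i$ or $\boldsymbol\Sigma_i$ fixed, and they do not exclude several maxima in the length-scales. We have not determined the largest possible number of modes for given $m$ and $n$.

## Appendix A. Three inequalities

Throughout, $a,b>0$, $c=a+b$, and $\psi$ is the digamma function. With $p(t)=\psi'(t)-1/t$, define the functions of $b$
$$g=\{\log b-\psi(b)\}-\{\log c-\psi(c)\},\qquad h=-g'=p(b)-p(c).$$
Let $T(t)=t/(1-e^{-t})-1=t/2+(t/2)\coth(t/2)-1$. This function is convex, $T(0)=0$, and $t/2\le T(t)\le t/2+t^2/12$. The standard integral representation of $\psi$ gives
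$$g=\int_0^\infty e^{-bt}(1-e^{-at})\frac{T(t)}{t}\,dt,\qquad h=\int_0^\infty e^{-bt}(1-e^{-at})T(t)\,dt .\tag{A.1}$$
In particular $g,h>0$, and $2b^2g\to a$ as $b\to\infty$.

The first step in the next proof is the sharp arithmetic–geometric mean inequality for given variance (see Rodin, 2017). We include its short derivation.

**Lemma 1** *Let $w_1,\dots,w_m>0$ have $\langle w\rangle=1$ and $V=\langle(w-1)^2\rangle>0$. Put $\gamma=(m-2)/\sqrt{m-1}$ and $G=-\langle\log w\rangle$. Then*
$$\frac1{2G}+\frac12\le\frac1V+\frac{2\gamma}{3\sqrt V}.$$

**Proof**: Let $\sigma=\sqrt V$ and $k=\sqrt{m-1}$, so that $\gamma=k-1/k$. Positivity of the $w_i$ gives $\sigma<k$, so $w_-=1-\sigma/k>0$. Cauchy–Schwarz, applied to the other $m-1$ deviations, gives $w_i\le w_+=1+k\sigma$.

Let $P$ be the quadratic that is tangent to $-\log$ at $w_-$ and meets it at $w_+$. The third derivative of $-\log$ is negative, so the Hermite remainder formula gives $-\log w\ge P(w)$ on $(0,w_+]$. The sample $(w_+,w_-,\dots,w_-)$ also has mean 1 and variance $V$. Therefore
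$$G\ge\langle P(w)\rangle=-\frac{\log w_++k^2\log w_-}{m}=\int_0^\sigma\frac{t\,dt}{1+\gamma t-t^2},$$
where the last equality follows by differentiating in $\sigma$. Jensen's inequality for the density $2t/\sigma^2$ on $(0,\sigma)$ bounds the integral below by $(V/2)/(1+2\gamma\sigma/3-V/2)$. ♯

**Lemma 2** *Let $a\ge5/3$ and $W=b+a/(ch)$. Then for all $b>0$,*
$$\frac a{2g}+\frac a2>W+\frac{3a-5}{6}\sqrt W .$$

**Proof**: By (A.1), $2g\le\frac a{bc}\big(1+\frac{b+c}{6bc}\big)$. Since $1/(1+x)\ge1-x$,
$$\frac a{2g}+\frac a2\ge bc-\frac b3+\frac a3.\tag{A.2}$$

Next let $F(t)=t^{-2}+t^{-3}+t^{-3}(2t+1)^{-1}$. We have
$$\frac2{t^3}-F(t)+F(t+1)=\frac{5t+3}{t^2(2t+1)(t+1)^3(2t+3)}>0 .$$
Summing over $t,t+1,\dots$ gives $-\psi''(t)>F(t)$. Substituting $v=1/t$ in $h=-\int_b^cp'(t)\,dt$, we obtain
$$h>\int_{1/c}^{1/b}\chi(v)\,dv,\qquad \chi(v)=v+\frac{v^2}{2+v}.$$
Put $\kappa=2c/(b+c)>1$. The interval of integration has length $a/(bc)$ and midpoint $1/(\kappa b)$. Since $\chi$ is convex, $a/(ch)<b/\chi(1/(\kappa b))$. Using $1/\chi(1/t)=t-1/2+1/(2t+2)$, we get
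$$W<\kappa b^2+\frac b2+\frac b{2\kappa b+2}.$$
The last term is smaller than both $1/2$ and $b/2$. Hence
$$W<\kappa b^2+b/2+1/2,\qquad \sqrt W<\sqrt\kappa\,b+1/2 .$$
Combine these with (A.2) and the identity $bc-\kappa b^2=ab\kappa/2$. The left side of the asserted inequality then exceeds the right side by more than
$$\frac b6(\sqrt\kappa-1)(3a\sqrt\kappa+5)+\frac{a-1}{12}>0 .\qquad♯$$

**Lemma 3** *Let $N=ch$ and $M=-cN'/2-N$.*

*(i) $N\le a/b^2$ if $a\ge1$, and $N\ge a/b^2$ if $a\le1$.*

*(ii) $M>3aN/(4b)$ for all $a>0$. If $a\ge1$, then $M\ge(3a+1)N/(4b)$, with strict inequality for $a>1$.*

*(iii) If $a=3/2$, then $N\ge 8a/(9b^2)$.*

**Proof**: (i) Let $q(t)=p(t)-p(t+1)=1/\{t^2(t+1)\}$ and $R(b)=a/(b^2c)-h(b)$. Since $h(b)-h(b+1)=q(b)-q(c)$, direct calculation gives
$$R(b)-R(b+1)=\frac{(a-1)\{c(c+1)-b(b+1)\}}{b(b+1)^2c^2(c+1)} .$$
As $R(\infty)=0$, the sign of $R$ is that of $a-1$.

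(ii) For any constant $\lambda$, the quantity $M-\lambda N/(2b)$ has the sign of
$$B_\lambda=-bc\,h'-(3b+\lambda)h .$$
Let $E=1-e^{-at}$ and $\varrho=ET$, so that $h$ is the Laplace transform of $\varrho$. The functions $\varrho$, $t\varrho$ and $(t\varrho)'$ vanish at 0. Integration by parts therefore shows that $B_\lambda$ is the Laplace transform of $(t\varrho)''+a(t\varrho)'-3\varrho'-\lambda\varrho$. Using $E'=a(1-E)$, this function equals $E$ times
$$a\coth(at/2)\,(tT'-T/2)+tT''-T'+(3a/2-\lambda)T .\tag{A.3}$$
Convexity gives $tT'\ge T>0$ and $T''\ge0$.

For $\lambda=3a/2$, the bound $a\coth(at/2)>2/t$ shows that (A.3) exceeds $T'-T/t+tT''\ge0$.

For $\lambda=(3a+1)/2$, expression (A.3) depends on $a$ only through $a\coth(at/2)$, so it is strictly increasing in $a$. At $a=1$ we have $h=q(b)$ and $B_2=0$ for all $b$, so (A.3) vanishes identically. It is therefore positive for $a>1$.

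(iii) The function $p$ is convex, being the Laplace transform of $T\ge0$. Hence $h\ge q(b)+q(b+1)/2$, and
$$\frac{b^2N}{a}\ge\frac{(2b+3)(3b^2+6b+4)}{6(b+1)^2(b+2)} .$$
The right side is at least $8/9$ exactly when $2b^3-b^2-2b+4\ge0$. This polynomial is at least 1 for $b\le1$, and at least $b^2-2b+4>0$ for $b\ge1$. ♯

## Appendix B. Proofs of the classifications

### B.1 Steps common to both problems

In Problem J let $a=n/2$ and $b=\nu$. The function (1) is strictly concave in $\tau=\log s$, and its maximizer $s=s(b)$ is the unique solution of $\langle s/(s+z)\rangle=b/c$. Rescaling the data only adds a constant to $L$, so we may assume $\bar z=a$.

In Problem F let $a=d/2$ and $s=b=\omega$.

In both problems put
$$w_i=\frac cb\cdot\frac{s}{s+z_i},\qquad u_i=a-z_i .$$
Differentiating (1), and using $\langle w\rangle=1$ in Problem J, gives
$$L'(b)=g-\langle w-1-\log w\rangle .\tag{B.1}$$
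The dispersion conditions in Propositions 1(i) and 2(i) both read $\langle u^2\rangle>a$.

**Lemma 4** *In either problem the following hold.*

*(i) Uniformly on compact sets of data, $L(b)\to-\infty$ as $b\to0$, while $L(b)\to-\bar z$ and $2b^2L'(b)\to a-\langle u^2\rangle$ as $b\to\infty$.*

*(ii) If $L$ is unimodal for all data, then $L'$ has a zero if and only if $\langle u^2\rangle>a$.*

*(iii) Suppose that some data satisfy $\langle u^2\rangle<a$ and $L(b_0)>L(\infty)$ for some $b_0$. Then part (ii) of the corresponding proposition holds.*

**Proof**: (i) We have $\ell_a(b,s)\le\log\{\Gamma(c)/\Gamma(b)\}-a\langle\log z\rangle$, which tends to $-\infty$ as $b\to0$.

As $b\to\infty$, we have $s/b\to1$ and $b(w_i-1)\to u_i$. In Problem F this is immediate. In Problem J it follows from $\langle z/(s+z)\rangle=a/c$ and $w_i=(s+z_i)^{-1}/\langle(s+z)^{-1}\rangle$. Now use (1), (B.1) and $2b^2g\to a$.

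For the remaining parts, let $L_\lambda$ be the likelihood of the contracted data $z_i^\lambda=a-\lambda u_i$, where $0\le\lambda\le1$.

(ii) If $\langle u^2\rangle\neq a$, the sign of $L'$ for large $b$ decides the question. Suppose $\langle u^2\rangle=a$ and $L'$ has a zero. Then $L'$ is negative somewhere, and so is $L'_\lambda$ for some $\lambda<1$. But $L'_\lambda>0$ for large $b$, which contradicts unimodality of $L_\lambda$.

(iii) The two hypotheses are open conditions, and by (i) they make $\infty$ a strict local maximum that is not global. By (i), there is also $b_1>b_0$ such that $L'_\lambda>0$ on $[b_1,\infty)$ for all $\lambda\in[0,1]$. The function
$$\lambda\mapsto\max_{b\le b_1}L_\lambda(b)-L_\lambda(\infty)$$
is continuous. It is positive at $\lambda=1$, and negative at $\lambda=0$ because $L'_0=g>0$. At a zero of this function there is both a finite and an infinite global maximizer. ♯

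We also need one expansion. Stirling's series gives
$$\log\frac{\Gamma(a+b)}{\Gamma(b)\,b^a}=\frac{a(a-1)}{2b}-\frac{a(a-1)(2a-1)}{12b^2}+O(b^{-3}),$$
and
$$-c\log\Big(1+\frac zb\Big)=-z+\frac{u^2-a^2}{2b}+\frac{a^3-3au^2+2u^3}{6b^2}+O(b^{-3}).$$
Hence, if $z_i\ge0$ and $\langle u^2\rangle=a$,
$$\ell_a(b,b)=-\bar z+\frac{4\langle u^3\rangle-a(3a+1)}{12b^2}+O(b^{-3}).\tag{B.2}$$
Suppose in addition that $\bar z=a$. At $s=b$, the first two derivatives of $\ell_a$ in $\tau$ are $-a/b+O(b^{-2})$ and $-a+O(b^{-1})$, and the third is bounded nearby. Moving to $s=b-1$ therefore adds $a/(2b^2)+O(b^{-3})$, so
$$\ell_a(b,b-1)=-\bar z+\frac{4\langle u^3\rangle-a(3a-5)}{12b^2}+O(b^{-3}).\tag{B.3}$$

### B.2 Joint estimation

**Proof of Proposition 1**: With $\gamma$ as in Lemma 1, condition (2) is $4\gamma\sqrt a\le3a-5$. It implies $a\ge5/3$.

(i) As in Copas (1975), we show that every stationary point is a strict local maximum. Let $V=\langle(w-1)^2\rangle$. At $s=s(b)$ the second derivatives of (1) are
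$$\ell_{bb}=-h-\frac a{bc},\qquad \ell_{b\tau}=\frac ac,\qquad \ell_{\tau\tau}=-\frac{b(a-bV)}c<0 .$$
Thus
$$L''=\ell_{bb}-\frac{\ell_{b\tau}^2}{\ell_{\tau\tau}}=-h+\frac{aV}{c(a-bV)} .$$

Suppose $L'(b)=0$. By (B.1), $-\langle\log w\rangle=g>0$, so $V>0$. If $L''(b)\ge0$, the last display gives $a/V\le W$. Lemma 1 then yields
$$\frac a{2g}+\frac a2\le\frac aV+\frac{2\gamma\sqrt a}{3}\sqrt{\frac aV}\le W+\frac{3a-5}6\sqrt W ,$$
which contradicts Lemma 2.

So $L''<0$ at every zero of $L'$, and there is at most one zero. Since $L(0+)=-\infty$, the function $L$ is unimodal. Lemma 4(ii) gives the dispersion rule.

(ii) First suppose $a>m-1$. Take $u_1=\sqrt{a(m-1)}$ and $u_2=\dots=u_m=-\sqrt{a/(m-1)}$. Then all $z_i>0$, and
$$\bar z=a,\qquad\langle u^2\rangle=a,\qquad\langle u^3\rangle=\gamma a^{3/2}.$$
Since (2) fails, (B.3) gives $L(b_0)\ge\ell_a(b_0,b_0-1)>L(\infty)$ for every large $b_0$. For fixed $b_0$, the inequality $L(b_0)>L(\infty)$ survives a slight contraction of $u$. Lemma 4(iii) then applies.

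Now suppose $a\le m-1$. Before rescaling, take $z=(\varepsilon,1,\dots,1)$ with $0<\varepsilon<1$. Then
$$D=\frac{(m-1)(1-\varepsilon)^2}{(m-1+\varepsilon)^2}<\frac1{m-1}\le\frac1a .$$
For fixed $b_0<a/(m-1)$, as $\varepsilon\to0$,
$$L(b_0)\ge\ell_a(b_0,\varepsilon)=\frac{a-(m-1)b_0}{m}\log\frac1\varepsilon+O(1)\to\infty ,$$
whereas $L(\infty)=-a\log(\bar z/a)-a$ stays bounded. Again Lemma 4(iii) applies. ♯

### B.3 Fixed covariance matrices

**Proof of Proposition 2**: (i) Put $e_i=w_i-1=(a-z_i)/(b+z_i)$. Then $e_i<a/b$ and $e_i'=-e_i(1+e_i)/c$. By (B.1),
$$\Phi:=cL''=\langle e^2\rangle-N .$$
At a zero of $\Phi$ we have $\langle e^2\rangle=N$, and hence $\Phi'=2(M-\langle e^3\rangle)/c$. We use Lemma 3 to show that $\langle e^3\rangle<M$ there, in each case of (3).

- Let $a>1$ and $(3d+2)^2\ge32md$, that is, $4\sqrt{ma}\le3a+1$. Then $e_i\le\sqrt{mN}\le\sqrt{ma}/b\le(3a+1)/(4b)$. Hence $\langle e^3\rangle\le(3a+1)N/(4b)<M$.
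- Let $a=1$. Then $\langle e^3\rangle<N/b\le M$.
- Let $a=1/2$. Then $\langle e^3\rangle<(a/b)^3\le a^2N/b<3aN/(4b)<M$.
- Let $a=3/2$ and $m=2$. Write $e_1^2+e_2^2=2N=(a/b)^2(1+r)$, so that $5/27\le r\le1/3$. Since $e_i<a/b$, convexity of $x^{3/2}$ gives $e_1^3+e_2^3\le(a/b)^3(1+r^{3/2})$. The inequality $1+r^{3/2}\le\frac{11}{12}(1+r)$ holds at both ends of the range of $r$, and by convexity throughout. Thus $\langle e^3\rangle\le11N/(8b)=(3a+1)N/(4b)<M$.

So $L''$ has at most one zero, at which it changes from negative to positive. Recall that $L'(\infty)=0$ and $L(0+)=-\infty$. If $L''$ has no zero, then $L'$ has constant sign, which must be positive. If $L''$ has a zero $b_*$, then $L'$ is negative on $[b_*,\infty)$ and strictly decreasing on $(0,b_*)$, where it vanishes exactly once. Thus $L$ is unimodal, and Lemma 4(ii) gives the dispersion rule.

(ii) Here $a\ge3/2$. It suffices to find $u_i\le a$ with
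$$\langle u^2\rangle=a,\qquad 4\langle u^3\rangle>a(3a+1).\tag{B.4}$$
Indeed, (B.2) then gives $L(b_0)>L(\infty)$ for some $b_0$. A slight contraction of $u$ keeps this inequality and makes $z_i>0$ and $\langle u^2\rangle<a$, so Lemma 4(iii) applies.

If $m\le a$, take $u_1=\sqrt{ma}$ and all other $u_i=0$. Then $\langle u^3\rangle=a\sqrt{ma}$, and (B.4) holds because (3) fails.

If $m>a$, write $m/a=k+r$ with $k$ an integer and $0\le r<1$. Note that $k<m$. Take $k$ of the $u_i$ equal to $a$, one equal to $a\sqrt r$, and the rest zero. Then $\langle u^2\rangle=a$. Since $r-r^{3/2}\le4/27$,
$$\langle u^3\rangle\ge a^2-\frac{4a^3}{27m}.$$
So (B.4) holds whenever $27m(a-1)>16a^2$. This is true for $m>a\ge5/2$, and for $a\in\{3/2,2\}$ with $m\ge3$. The only remaining pair is $(a,m)=(3/2,2)$, which satisfies (3). ♯

## Appendix C. Proofs for multimodality

**Proof of Proposition 3**: In Problem J,
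$$L'(\nu)=\psi(a+\nu)-\psi(\nu)-\langle\log(1+z/s(\nu))\rangle ,$$
which depends on the data only through their empirical distribution. We construct, by induction on $k$, a distribution $Q$ and points $\nu_1<\dots<\nu_{2k+1}$ at which $L'$ has signs $+,-,+,\dots,+$. For $k=0$ take equal $z_i$, so that $L'=g>0$.

Given $Q$, consider $(1-\alpha)Q+\alpha\delta_\varepsilon$. For rational $\alpha\in(0,1)$ this is again an empirical distribution. As $(\alpha,\varepsilon)\to(0,0)$, the function $\langle s/(s+z)\rangle$ converges uniformly to the strictly increasing function belonging to $Q$. Hence each $s(\nu_j)$ and $L'(\nu_j)$ converges. Fix $\alpha$ so small that the old signs are kept for all small $\varepsilon$.

Choose $\nu'<\nu_1$ with $\nu'/(a+\nu')<\alpha$. The equation for $s=s(\nu')$ gives $\alpha s/(s+\varepsilon)\le\nu'/(a+\nu')$, so $s=O(\varepsilon)$. Therefore $L'(\nu')\to-\infty$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $L'(\nu')<0$ and the old signs are kept. Since $L(0+)=-\infty$, there is $\nu''<\nu'$ with $L'(\nu'')>0$. This completes the induction, and each change from $+$ to $-$ gives a local maximum. ♯

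**Proof of Proposition 4**: We use the integral of Nuttall (1985) and Bouwkamp (1986),
$$\frac1\pi\int_0^\pi\Big(\frac{\sin u}{u}\,e^{u\cot u}\Big)^k\,du=\frac{k^k}{k!},\qquad k=1,2,\dots$$
Since $0<z\le e$, for $0<t<1/e$ we get
$$E\log(1+tz)=\sum_{k\ge1}\frac{(-k)^{k-1}}{k!}\,t^k=W_0(t),$$
where $W_0$ is the Lambert function, defined by $W_0e^{W_0}=t$. By analyticity the identity holds for all $t>0$. Representations of $W_0$ of this kind are known; see Pakes (2011).

With $t=1/s$ and $\log t=\log W_0+W_0$, we obtain
$$\ell_1(\nu,s)=\log\nu+\log t-(1+\nu)W_0=\log(\nu W_0)-\nu W_0 .$$
As $s$ varies, $W_0$ ranges over $(0,\infty)$. The maximum is therefore $-1$ for every $\nu$. ♯

**Proof of Proposition 5**: Let $a_i=n_i/2$, $v_1=1$ and $v_2=1/\rho$. Use the variables
$$\nu=a_1/\xi,\qquad \zeta_i=\sqrt{a_1}\,\log(z_i/a_i),\qquad \mu=\sqrt{a_1}\,\log(s/\nu).$$
Put $t=(\zeta_i-\mu)/\sqrt{a_1}$. Up to a term free of the parameters, the log-likelihood of curve $i$ is
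$$\log\frac{\Gamma(a_i+\nu)\,a_i^{a_i}\nu^\nu}{\sqrt{a_1}\,\Gamma(a_i)\Gamma(\nu)(a_i+\nu)^{a_i+\nu}}+a_it-(a_i+\nu)\log\frac{\nu+a_ie^t}{\nu+a_i}.$$
For fixed $\xi$, $\mu$ and $\zeta_i$, Stirling's formula and a Taylor expansion show that this converges to the log-density of $N(\mu,v_i+\xi)$ at $\zeta_i$. The sum over the two curves is concave in $\mu$, and its limit is a strictly concave quadratic. Hence the maxima over $\mu$ converge as well. Up to a constant, their limit is
$$\Lambda=-\frac12\Big\{\log(x^2-\delta^2)+\frac{(\zeta_1-\zeta_2)^2}{x}\Big\},\qquad x=v_1+v_2+2\xi,\quad\delta=v_1-v_2 .$$

The derivative of $\Lambda$ in $x$ has the sign of $(\zeta_1-\zeta_2)^2-\varphi(x)$, where $\varphi(x)=2x^3/(x^2-\delta^2)$. The function $\varphi$ is strictly decreasing on $(\delta,\sqrt3\,\delta]$, and $\rho>2+\sqrt3$ means $v_1+v_2<\sqrt3\,\delta$. Choose $(\zeta_1-\zeta_2)^2$ strictly between $\varphi(\sqrt3\,\delta)$ and $\varphi(v_1+v_2)$.

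Then $\Lambda$ decreases for small $\xi$ and increases near $x=\sqrt3\,\delta$. So there are $0<\xi_1<\xi_2<\xi_3$ with $\Lambda(\xi_2)<\min\{\Lambda(\xi_1),\Lambda(\xi_3)\}$. For large $n_1$ the same inequality holds for $L$ at the points $\nu=a_1/\xi_j>1$, which rules out unimodality. ♯

## References

Bouwkamp, C. J. (1986). Solution to Problem 85-16. *SIAM Review* 28, 568–569.

Copas, J. B. (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* 62, 701–704.

del Castillo, J. and Daoudi, J. (2009). Estimation of the generalized Pareto distribution. *Statistics & Probability Letters* 79, 684–688.

Grimshaw, S. D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. *Technometrics* 35, 185–191.

Hasannasab, M., Hertrich, J., Laus, F. and Steidl, G. (2021). Alternatives to the EM algorithm for ML estimation of location, scatter matrix, and degree of freedom of the Student t distribution. *Numerical Algorithms* 87, 77–118. arXiv:1910.06623.

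Henn, L. and Hodges, J. S. (2014). Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models. *International Statistical Review* 82, 90–105.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics* 19, 2102–2119.

Lange, K. L., Little, R. J. A. and Taylor, J. M. G. (1989). Robust statistical modeling using the t distribution. *Journal of the American Statistical Association* 84, 881–896.

Levin, B. and Reeds, J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. *Annals of Statistics* 5, 79–87.

Liu, C. and Rubin, D. B. (1995). ML estimation of the t distribution using EM and its extensions, ECM and ECME. *Statistica Sinica* 5, 19–39.

Ng, A., Zhu, S., Zhang, A. G. and Reid, N. (2026). Robust regression with Student's t: the role of degrees of freedom. arXiv:2603.00269.

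Nuttall, A. H. (1985). Problem 85-16: a conjectured definite integral. *SIAM Review* 27, 573.

Pakes, A. G. (2011). Lambert's W, infinite divisibility and Poisson mixtures. *Journal of Mathematical Analysis and Applications* 378, 480–492.

Rodin, B. (2017). Variance and the inequality of arithmetic and geometric means. *Rocky Mountain Journal of Mathematics* 47, 637–648.

Wang, Z., Shi, J. Q. and Lee, Y. (2017). Extended t-process regression models. arXiv:1705.05125.

Wright, G. W. and Simon, R. M. (2003). A random variance model for detection of differential gene expression in small microarray experiments. *Bioinformatics* 19, 2448–2455.
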